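# A Short Proof of Convexity for Variational Inference with Super-Gaussian Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian lower bounds are a standard route to approximate Bayesian inference in sparse and generalized linear models. Seeger and Nickisch (2008) showed that optimizing these bounds is a convex problem for all designs and data exactly when every site is log-concave, which is also the condition for convex posterior maximization. We give an elementary proof of both directions. The central step, for which the original proof follows a maximizer by means of the implicit function theorem, becomes a single change of variables. Nothing is differentiated, so the smoothness and strict convexity hypotheses of the original theorem can be dropped.

## 1 Introduction

Posterior distributions in sparse linear models can rarely be integrated exactly. A common remedy is to bound each non-Gaussian factor, or *site*, from below by a Gaussian function of width $\gamma_i$, and then to optimize the widths (Jaakkola, 1997; Girolami, 2001; Palmer et al., 2006). The main theorem of Seeger and Nickisch (2008, Theorem 3) says that this optimization is convex if the sites are log-concave, and that log-concavity is in general necessary. The result was developed further in (Nickisch and Seeger, 2009; Seeger and Nickisch, 2011).

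The criterion to be minimized consists of a Gaussian part and one scalar function per site,

$$h(\gamma)=\sup_{s\ge 0}\,\big[f(s)-s^2/\gamma\big],$$

where $f$ is the penalty associated with the site. The heart of the theorem is that $h$ is convex whenever $f$ is. This is not visible from the formula, in which the bracket is *concave* in $\gamma$. The original proof splits the range of $\gamma$ at a threshold, characterizes the maximizer by a stationarity equation, differentiates it using the implicit function theorem, and deduces that $h'$ is monotone. The converse uses the same machinery. Two continuous derivatives and a strict convexity condition are assumed, and both hypotheses remain in the journal version.

We substitute $s=\gamma v$ instead:

$$h(\gamma)=\sup_{v\ge 0}\,\big[f(\gamma v)-\gamma v^2\big].$$

The bracket is now *convex* in $\gamma$, hence so is $h$. The converse is a partial minimization.

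The ingredients have precedents. Quadratic bounds of this type go back at least to Geman and Reynolds (1992), and Idier (2001) studied the convexity of the resulting criteria for point estimation. When the penalty is a norm, $h$ is known to be a maximum of linear functions (Bach et al., 2012; Poon and Peyré, 2021, Theorem 1), and our formula is a counterpart for non-homogeneous penalties. The substitution itself is the passage from displacement to velocity in the Hopf–Lax formula. One can reach the same conclusion through the conjugate of $f$, by the duality formulas of Hopf (1965) and Toland (1979). For the Gaussian part, we replace the original Hessian computation by a known determinant expansion (Barthe, 1998; Nayar and Tkocz, 2018, Lemma 4).[^1] Our contribution is the derivative-free treatment of the sites, and the short proof of the whole theorem that results. We have not seen it in this setting before.

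Section 2 sets up the variational criterion, and Section 3 states the convexity results. Section 4 treats multivariate sites and is not needed for the main theorem. A brief discussion follows, and the two proofs not given in the text are in Appendix A.

[^1]: Convexity of the Gaussian part also follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. We recall a short argument of this type being attributed to M. Opper in (Nickisch, 2010), but have not verified the attribution. Prékopa's theorem is not used here.

## 2 Super-Gaussian Sites. The Variational Criterion

Let $X\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{q\times n}$. The model is

$$y=Xu+\varepsilon,\quad \varepsilon\sim N(0,\sigma^2I),\qquad P(u)\propto\prod_{i=1}^q t_i(s_i),\quad s=Bu .$$

We take $\sigma=1$. This loses nothing, since we may divide $u$ and $y$ by $\sigma$ and replace $t_i(\cdot)$ by $t_i(\sigma\,\cdot)$.

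A site is *super-Gaussian* if

$$t_i(s)=e^{\alpha_i s-f_i(s)/2},$$

where $\alpha_i\in\mathbb R$, the function $f_i:\mathbb R\to\mathbb R$ is even and continuous, and $x\mapsto f_i(\sqrt x)$ is concave and nondecreasing for $x\ge0$. In the notation of Seeger and Nickisch, $f_i=-2g_i$. All sites are super-Gaussian from now on. Since $f_i(s)=f_i(|s|)$ is continuous and nondecreasing in $|s|$, it is convex on $\mathbb R$ as soon as it is convex on $(0,\infty)$. Either property is equivalent to log-concavity of $t_i$.

### 2.1 Gaussian Bounds

For $\gamma>0$, define

$$h_i(\gamma):=\sup_{s\ge0}\,\big[f_i(s)-s^2/\gamma\big]\in(-\infty,\infty]. \tag{1}$$

Then $t_i(s)\ge \exp\big(\alpha_is-s^2/(2\gamma)-h_i(\gamma)/2\big)$ for all $s$. These bounds are tight:

$$f_i(s)=\inf_{\gamma>0}\,\big[s^2/\gamma+h_i(\gamma)\big],\qquad s>0. \tag{2}$$

This identity is the usual starting point of the method, and we include its proof for completeness. The inequality "$\le$" is immediate from (1). For the other, take a supporting line of $x\mapsto f_i(\sqrt x)$ at $x=s^2$. Its slope $p$ is nonnegative, and $f_i(r)-pr^2\le f_i(s)-ps^2$ for all $r\ge0$. Hence $h_i(\gamma)\le f_i(s)-ps^2$ whenever $1/\gamma>p$, and letting $1/\gamma\downarrow p$ gives (2). In particular, each $h_i$ is finite somewhere.

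Now let $\gamma\in(0,\infty)^q$ and $\Gamma=\operatorname{diag}\gamma$, and set

$$A:=X^TX+B^T\Gamma^{-1}B,\qquad h(\gamma):=\sum_{i=1}^q h_i(\gamma_i),$$

$$R(u,\gamma):=\|y-Xu\|^2-2\alpha^Ts+\sum_{i=1}^q s_i^2/\gamma_i,\qquad s=Bu .$$

As in the original theorem, we consider only pairs $X,B$ for which $A$ is invertible, that is, $\ker X\cap\ker B=\{0\}$. Inserting the site bounds and completing the square gives

$$\int N(y\,|\,Xu,I)\prod_i t_i(s_i)\,du\;\ge\;(2\pi)^{(n-m)/2}e^{-\phi(\gamma)/2},$$

where, with $|\cdot|$ denoting the determinant,

$$\phi(\gamma):=\log|A|+\min_u R(u,\gamma)+h(\gamma). \tag{3}$$

The variational problem is to minimize $\phi$ over $(0,\infty)^q$. This is criterion (10) of Seeger and Nickisch (2008), with the term for asymmetric sites written out.

## 3 Convexity of the Criterion

Convex functions may take the value $+\infty$. We use three textbook facts (Boyd and Vandenberghe, 2004, Sects. 3.1.5, 3.2.3, 3.2.5).

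- **(a)** A pointwise supremum of convex functions is convex.
- **(b)** If $F(x,z)$ is jointly convex on a product of convex sets and $\inf_z F(x,z)>-\infty$ for all $x$, then $x\mapsto\inf_zF(x,z)$ is convex.
- **(c)** The function $s^2/\gamma=\max_v\,(2vs-\gamma v^2)$ is jointly convex on $\mathbb R\times(0,\infty)$.

### 3.1 The Gaussian Part

We begin with the terms of (3) that do not involve the $f_i$.

**Theorem 1** *The function $\gamma\mapsto\log|A|$ is convex on $(0,\infty)^q$.*

The reason is that $|A|$ is a polynomial in the $1/\gamma_i$ with nonnegative coefficients. Appendix A.1 has the details.

**Theorem 2** *The function $\gamma\mapsto\log|A|+\min_uR(u,\gamma)$ is finite and convex on $(0,\infty)^q$.*

Both terms are finite because $A$ is positive definite. By (c), $R$ is jointly convex, so $\min_uR$ is convex by (b). Together with Theorem 1, this proves the claim. This short step is the same as in (Seeger and Nickisch, 2008).

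### 3.2 The Characterization

**Theorem 3** *Let $t_1,\dots,t_q$ be super-Gaussian sites.*

1. *For each $i$, the function $h_i$ is convex if and only if $t_i$ is log-concave.*
2. *If every $t_i$ is log-concave, then $\phi$ is convex on $(0,\infty)^q$ for all $X$, $B$ and $y$.*
3. *If some $t_i$ is not log-concave, then for every $B$, the criterion $\phi$ with $y=0$ and $X=kI$ is non-convex for all sufficiently large $k$.*

We prove this in Appendix A.2. It contains both directions of the original theorem, which assumes in addition that $f_i$ is twice continuously differentiable on $(0,\infty)$ and that $f_i(\sqrt x)$ is strictly concave. The original converse supposes that $f_i''(s)<0$ at some $s>0$. It concludes that $h_i$ is not convex, and that $\phi$ is not convex for some $X,B,y$; this quantifier is explicit in (Seeger and Nickisch, 2011). Parts 1 and 3 give these conclusions, with $B$ prescribed arbitrarily.

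The link to maximum a posteriori (MAP) estimation follows at once. The MAP criterion $\|y-Xu\|^2-2\sum_i\log t_i(s_i)$ is convex if all sites are log-concave, and the choice $X=0$, $B=I$ shows that this condition is necessary. So for given sites, *the variational criterion is convex for all $X,B,y$ if and only if the MAP criterion is.*

Some examples illustrate the result. A Laplace site has $f_i(s)=2\tau|s|$, and the substitution gives $h_i(\gamma)=\gamma\sup_{v\ge0}(2\tau v-v^2)=\tau^2\gamma$. A logistic site has the convex penalty $f_i(s)=2\log(2\cosh(s/2))$, so $h_i$ is convex, and no closed form is needed to see this. Student's t sites fall under part 3. Finally, the Huber penalty equals $s^2$ for $|s|\le\tau$ and $2\tau|s|-\tau^2$ otherwise. It violates both additional hypotheses of the original theorem, but is covered here, with $h_i(\gamma)=\tau^2\max\{\gamma-1,0\}$.

## 4 Extension to Multivariate Sites

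Seeger and Nickisch (2008, Sect. 5.1) state without proof that their theorem extends to sites acting on blocks of $s$. Our argument covers this case too. Write $t_i(s)=e^{\alpha_i^Ts-f_i(s)/2}$ for $s\in\mathbb R^{d_i}$. Replace $\gamma_i$ by a positive definite matrix $\Gamma_i$, and let $\Gamma$ be block diagonal. The substitution $s=\Gamma_iv$ gives

$$h_i(\Gamma_i):=\sup_s\big[f_i(s)-s^T\Gamma_i^{-1}s\big]=\sup_v\big[f_i(\Gamma_iv)-v^T\Gamma_iv\big].$$

Call the site super-Gaussian if $f_i(s)=\inf_{\Gamma_i}[s^T\Gamma_i^{-1}s+h_i(\Gamma_i)]$ for all $s$. Fact (c) holds in the form $s^T\Gamma_i^{-1}s=\max_v(2v^Ts-v^T\Gamma_iv)$. The proofs of Theorems 2 and 3 therefore carry over once Theorem 1 is available for matrix arguments.

For this we use the known result that $\Gamma\mapsto\log|I+K\Gamma^{-1}|$ is convex on positive definite matrices for every positive semidefinite $K$ (see Kim and Kim, 2006, Lemma 1). With $M=X^TX+\delta I$ and $\delta>0$, it shows that

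$$\log|A+\delta I|=\log|M|+\log|I+BM^{-1}B^T\Gamma^{-1}|$$

is convex in $\Gamma$. Letting $\delta\downarrow0$ gives the convexity of $\log|A|$.

## 5 Discussion

The penalty $f_i$ and the function $h_i$ determine each other, one by a supremum and the other by an infimum. In suitable variables, both operations preserve convexity. This explains why variational inference and MAP estimation are convex under the same condition on the sites. It also removes any need to ask whether the supremum in (1) is finite, attained, or attained at a point that varies smoothly with $\gamma$.

## A Proofs

### A.1 Proof of Theorem 1

Let $C$ be the matrix $B$ stacked on top of $X$, so that $A=C^T\operatorname{diag}(\gamma_1^{-1},\dots,\gamma_q^{-1},1,\dots,1)\,C$. The Cauchy–Binet formula gives

$$|A|=\sum_S w_S(\gamma),\qquad w_S(\gamma):=|C_S|^2\prod_{i\in S,\ i\le q}\gamma_i^{-1},$$

where $S$ runs over the sets of $n$ row indices and $C_S$ is the corresponding square submatrix. Let $\gamma=\lambda\gamma'+(1-\lambda)\gamma''$ with $0<\lambda<1$. The weighted AM–GM inequality says that $\gamma_i\ge(\gamma_i')^\lambda(\gamma_i'')^{1-\lambda}$. Using this and then Hölder's inequality,

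$$|A(\gamma)|\le\sum_S w_S(\gamma')^{\lambda}\,w_S(\gamma'')^{1-\lambda}\le|A(\gamma')|^{\lambda}\,|A(\gamma'')|^{1-\lambda}.$$

Taking logarithms finishes the proof. ∎

### A.2 Proof of Theorem 3

*Part 1.* Suppose that $f_i$ is convex. For each $\gamma>0$, the map $v\mapsto\gamma v$ is a bijection of $[0,\infty)$, so (1) becomes

$$h_i(\gamma)=\sup_{v\ge0}\,\big[f_i(\gamma v)-\gamma v^2\big].$$

For fixed $v$, the bracket is convex in $\gamma$. Hence $h_i$ is convex by (a).

Conversely, suppose that $h_i$ is convex. Then $s^2/\gamma+h_i(\gamma)$ is jointly convex by (c). By (2) and (b), $f_i$ is convex on $(0,\infty)$, so $t_i$ is log-concave.

*Part 2.* By part 1, $h$ is convex. Adding the convex function of Theorem 2 gives $\phi$.

*Part 3.* By part 1, some $h_i$ is not convex. Fixing each other coordinate $\gamma_j$ at a value where $h_j$ is finite, we obtain $\gamma',\gamma''$ and $\lambda\in(0,1)$ with

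$$h\big(\lambda\gamma'+(1-\lambda)\gamma''\big)>\lambda h(\gamma')+(1-\lambda)h(\gamma''). \tag{4}$$

For $y=0$ and $X=kI$, we have $A=k^2I+B^T\Gamma^{-1}B$ and $R=u^TAu-2\alpha^TBu$. Therefore

$$\phi(\gamma)-2n\log k=h(\gamma)+\log\big|I+k^{-2}B^T\Gamma^{-1}B\big|-\alpha^TBA^{-1}B^T\alpha .$$

At each of the three points in (4), the last two terms tend to zero as $k\to\infty$. The strict inequality (4) thus holds with $\phi$ in place of $h$ for all large $k$, and $\phi$ is not convex. ∎
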